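# The Range of Validity of a Projection Hestenes-Stiefel-Like Method for Monotone Nonlinear Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection Hestenes-Stiefel-like (PHS) method of Awwal, Kumam, Abubakar and Wakili is a derivative-free method for monotone equations. Its convergence proof requires $L+r<8$, where $L$ is the Lipschitz constant and $r$ is the shift in the spectral parameter. In this paper, we study how far this restriction can be relaxed for solvable problems that are monotone and Lipschitz on $\mathbb R^n$. With the published parameters, the method converges whenever $L\le 7.99$, but we construct a convex function on the plane, with $8$-Lipschitz gradient, on which its third line search never terminates. Neither the constant $8$ nor the descent constant $1/(L+r)-1/8$ can be increased uniformly in the line search parameters. For general parameters we give an explicit number $\kappa$ such that the method converges if $\kappa\le1$, and can break down if $r\le L$ and $\kappa\ge4000/\rho$, where $\rho$ is the backtracking factor. For every $L$, a failed line search is the only obstruction to convergence.

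**Keywords:** nonlinear monotone equations; projection method; spectral conjugate gradient method; descent condition; counterexample

**2010 Mathematics Subject Classification:** 90C30; 90C56; 65H10

# 1 Introduction

Conjugate gradient (CG) directions are a common tool for large systems of equations, since they need neither Jacobians nor matrix storage. Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Given a nonempty closed convex set $\Omega$, the problem is to find $x^*\in\Omega$ with

$$F(x^*)=0.\tag{1.1}$$

Solodov and Svaiter [11] combined a line search with a projection onto a hyperplane separating the iterate from the solutions. Zhang and Zhou [14] used this technique with the spectral step of Barzilai and Borwein [4], and Yu et al. [13] added convex constraints. Xiao and Zhu [12] and Liu and Li [9] adapted the CG parameter of Hager and Zhang [6], whose CG term costs at most $\frac18\|F(x_k)\|^2$ of descent.

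Awwal et al. [3] joined these two lines of work in the PHS method, which also contains the damping factor of Amini et al. [2]. In PHS the spectral parameter multiplies the residual but not the CG term, and it can be as small as $1/(L+r)$. The descent estimate in [3, Lemma 2.1] is therefore

$$\langle F(x_k),d_k\rangle\le-\Big(\frac1{L+r}-\frac18\Big)\|F(x_k)\|^2,\qquad L+r<8.\tag{1.2}$$

The results on termination of the line search and on convergence [3, Lemma 3.1 and Theorem 3.3] do not repeat the restriction $L+r<8$, but their proofs use (1.2).

More recent analyses, such as those of Gonçalves and Menezes [5], Jin et al. [8] and Hamiss et al. [7], assume or enforce a descent condition. They do not decide what PHS does when (1.2) is unavailable. Abdullahi et al. [1] pointed out an error in the descent estimate of a different projection method. We know of no earlier example showing that a restriction on $L$ is needed for PHS. Finding vectors that give equality in the Hager-Zhang inequality does not settle this, because the vectors must be generated by the algorithm on a single monotone Lipschitz mapping.

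In this paper, we construct such examples and prove corresponding convergence results. Let $\xi$, $\rho$ and $\sigma$ be the initial step, backtracking factor and acceptance constant of the line search, and put

$$\kappa=\min\Big\{\frac{L+r}{8},\ \ \frac L\sigma,\ \ \frac{4\xi(L+r)}{\min\{1,r\}},\ \ \frac{\xi(L+r)^2}{2}\Big\}.\tag{1.3}$$

For solvable problems that are monotone and $L$-Lipschitz on $\mathbb R^n$, we prove the following.

- PHS converges if $\kappa\le1$ (Theorems 3.1 and 3.2). If $r\le L$ and $\kappa\ge4000/\rho$, it fails on a convex gradient (Corollary 4.3). Thus, for $r\le L$, (1.3) describes all valid parameter choices up to a factor depending only on $\rho$.
- Both constants in (1.2) are the best that hold for all line search parameters, even for affine mappings of the plane (Theorem 4.1).
- With the parameters used in the experiments of [3], PHS converges for $L\le7.99$ and can fail for $L=8$ (Theorem 5.1).

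Section 2 recalls the algorithm and derives the basic estimates. Section 3 proves convergence, Section 4 gives the general examples, and Section 5 treats the published parameters. Norms are Euclidean, $t_+=\max\{t,0\}$, and arithmetic is exact.

# 2 The PHS Algorithm

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. It is nonexpansive and satisfies

$$\langle x-P_\Omega(x),\,y-P_\Omega(x)\rangle\le0,\qquad x\in\mathbb R^n,\ y\in\Omega.\tag{2.1}$$

We write $F_k=F(x_k)$ and state the method of [3] with zero stopping tolerance.

**Algorithm 1 (PHS)**

**Step 0.** Choose $x_0\in\Omega$, $\rho\in(0,1)$ and $\sigma,r,\xi>0$. Set $k=0$.

**Step 1.** If $F_k=0$, stop.

**Step 2.** Set $d_0=-F_0$. For $k\ge1$, set $d_k=-\lambda_kF_k+\beta_kd_{k-1}$, where

$$s_{k-1}=x_k-x_{k-1},\qquad \nu_{k-1}=F_k-F_{k-1}+rs_{k-1},\qquad \lambda_k=\frac{\|s_{k-1}\|^2}{\langle\nu_{k-1},s_{k-1}\rangle},$$

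$$\theta_k=1-\frac{\langle F_k,d_{k-1}\rangle^2}{\|F_k\|^2\|d_{k-1}\|^2},\qquad W_k=\|d_{k-1}\|^2+\langle\nu_{k-1},d_{k-1}\rangle_+,$$

$$\beta_k=\Big(\frac{\theta_k\langle F_k,\nu_{k-1}\rangle}{W_k}-2\,\frac{\theta_k^2\|\nu_{k-1}\|^2}{W_k^2}\langle F_k,d_{k-1}\rangle\Big)_+.\tag{2.2}$$

**Step 3.** Set $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ with

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2.\tag{2.3}$$

**Step 4.** Set

$$p_k=\frac{\langle F(z_k),z_k-x_k\rangle}{\|F(z_k)\|^2}F(z_k),\qquad x_{k+1}=P_\Omega(x_k+p_k).$$

**Step 5.** Increase $k$ by one and return to Step 1.

The following assumptions are in force throughout.

**Assumption (Ai)** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

**Assumption (Aii)** The solution set $\Gamma=\{x\in\Omega:F(x)=0\}$ is nonempty.

**Remark (Ri)** We impose (Ai) on $\mathbb R^n$ because trial points may leave $\Omega$. The number $W_k$ equals $\langle w_{k-1},d_{k-1}\rangle$ in [3]. The definition $s_{k-1}=x_k-x_{k-1}$ is the one given in [3, Section 1] and needed in [3, (2.8)]. That paper also writes $s_{k-1}=\alpha_{k-1}d_{k-1}$, which is in general a different vector. See Remark (Riv).

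**Remark (Rii)** If $d_k\ne0$, the left side of (2.3) is continuous and nonincreasing in $\alpha$, while the right side is strictly increasing. Hence Step 3 terminates if and only if $\langle F_k,d_k\rangle<0$. Also, if one step is rejected, so is every longer step.

We say that the method *breaks down* at iteration $k$ if $F_k\neq0$ and $\langle F_k,d_k\rangle\ge0$. Lemma 2.2 shows that $d_k\neq0$, so in this case no positive step satisfies (2.3).

The first lemma collects properties of Step 4. The Fejér inequality in it is standard and goes back to [11].

**Lemma 2.1.** *If $x_k\in\Omega$ and $\langle F_k,d_k\rangle<0$, then*

$$0<\|s_k\|\le\|p_k\|\le\alpha_k\|d_k\|,\qquad \frac{\sigma\alpha_k^2\|d_k\|^2}{\|F(z_k)\|}\le\|p_k\|\le\frac{-\alpha_k\langle F_k,d_k\rangle}{\|F(z_k)\|}.\tag{2.4}$$

*Moreover, every $x^*\in\Gamma$ satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|p_k\|^2,\tag{2.5}$$

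$$\langle s_k,x^*-x_{k+1}\rangle\ge0.\tag{2.6}$$

*Proof.* By (2.3), $F(z_k)\neq0$, the vector $p_k$ is a negative multiple of $F(z_k)$, and $\|p_k\|=-\alpha_k\langle F(z_k),d_k\rangle/\|F(z_k)\|$. The bounds on $\|p_k\|$ follow from the Cauchy-Schwarz inequality, (2.3) and monotonicity. Nonexpansiveness gives $\|s_k\|\le\|p_k\|$.

Since $\langle F(z_k),z_k-x^*\rangle\ge0$, we have

$$\langle p_k,x^*-x_k\rangle\ge\langle p_k,z_k-x_k\rangle=\|p_k\|^2.$$

Expanding $\|x_k+p_k-x^*\|^2$ gives (2.5), which forces $s_k\ne0$. Finally, by (2.1),

$$\langle s_k,x^*-x_{k+1}\rangle\ge\langle p_k,x^*-x_{k+1}\rangle\ge\|p_k\|^2-\langle p_k,s_k\rangle\ge0.\qquad\square$$

Put $\Lambda=L+r$, $h=\xi\Lambda$ and $B=h(1+2h)$. For $k\ge1$ define

$$c_k=\frac{\langle F_k,d_{k-1}\rangle}{\|F_k\|\|d_{k-1}\|},\qquad \omega_k=\frac{\langle F_k,\nu_{k-1}\rangle}{\|F_k\|\|\nu_{k-1}\|},\qquad q_k=\frac{\|\nu_{k-1}\|\|d_{k-1}\|}{W_k},$$

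$$U_k=\theta_kc_kq_k,\qquad b_k=\frac{\beta_k\|d_{k-1}\|}{\|F_k\|}.$$

Note that $\theta_k=1-c_k^2$.

**Lemma 2.2.** *Suppose that iteration $k\ge1$ is reached and $F_k\ne0$. If $c_k\le0$, then $\langle F_k,d_k\rangle\le-\lambda_k\|F_k\|^2$. If $c_k>0$, then*

$$\frac{\langle F_k,d_k\rangle}{\|F_k\|^2}=-\lambda_k+U_k(\omega_k-2U_k)_+.\tag{2.7}$$

*In both cases*

$$\frac1\Lambda\le\lambda_k\le\frac1r,\qquad q_k\le\frac{\Lambda\|s_{k-1}\|}{\|d_{k-1}\|}\le h,\qquad 0\le b_k\le(1+2h)\theta_kq_k,\tag{2.8}$$

$$m\|F_k\|\le\|d_k\|\le M\|F_k\|,\tag{2.9}$$

*where $M=\max\{1,1/r\}+B$ and $m=\min\{1,(2\Lambda)^{-1},(2\Lambda)^{-3/2}B^{-1/2}\}$. The bounds (2.9) also hold for $k=0$.*

*Proof.* By Lemma 2.1, $s_{k-1}\ne0$. Assumption (Ai) gives $\langle\nu_{k-1},s_{k-1}\rangle\ge r\|s_{k-1}\|^2$ and $\|\nu_{k-1}\|\le\Lambda\|s_{k-1}\|$. Together with (2.4), these yield the bounds on $\lambda_k$ and $q_k$. Formula (2.2) reads $b_k=\theta_kq_k(\omega_k-2U_k)_+$, and

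$$\langle F_k,d_k\rangle=(-\lambda_k+b_kc_k)\|F_k\|^2.$$

This proves everything except the lower bound in (2.9).

If $b_k\le1/(2\Lambda)$, then $\|d_k\|\ge\|F_k\|/(2\Lambda)$. Otherwise we use $\theta_k\ge b_k/B$. The component of $d_k$ orthogonal to $F_k$ has norm

$$b_k\theta_k^{1/2}\|F_k\|\ge(2\Lambda)^{-3/2}B^{-1/2}\|F_k\|.\qquad\square$$

# 3 Convergence Analysis

We first show that each of the four entries of (1.3) can exclude breakdown.

**Theorem 3.1.** *Suppose that (Ai)-(Aii) hold. If $\kappa\le1$, then Algorithm 1 never breaks down.*

*Proof.* Suppose that it breaks down at iteration $k$, necessarily with $k\ge1$. Write $d,s,z,\alpha$ for $d_{k-1},s_{k-1},z_{k-1},\alpha_{k-1}$. By Lemma 2.2, the numbers $c_k,U_k,\omega_k$ are positive and

$$\frac1\Lambda\le\lambda_k\le U_k(\omega_k-2U_k)\le\frac{\omega_k^2}8.\tag{3.1}$$

Since $c_k>0$, we also have

$$0<\langle F_k,d\rangle\le\langle F_{k-1},d\rangle+L\|s\|\|d\|.\tag{3.2}$$

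*Case 1: $\Lambda\le8$.* Then (3.1) forces $\lambda_k=1/\Lambda$ and $\omega_k=1$. The first equality says $\langle F_k-F_{k-1},s\rangle=L\|s\|^2$, so $F_k-F_{k-1}=Ls$. The second then gives $F_k=\gamma s$ with $\gamma>0$. Hence $\langle s,d\rangle>0$, and $\langle F_{k-1},d\rangle<0$ implies $\gamma<L$.

The point $\bar x=x_k-(\gamma/L)s$ lies between $x_{k-1}$ and $x_k$, so it belongs to $\Omega$. Lipschitz continuity gives

$$\|F(\bar x)-\gamma s\|\le\gamma\|s\|,\qquad \|F(\bar x)+(L-\gamma)s\|\le(L-\gamma)\|s\|.$$

These two balls meet only at the origin, so $\bar x\in\Gamma$. But $\langle s,\bar x-x_k\rangle<0$, contrary to (2.6).

*Case 2: $L\le\sigma$.* Monotonicity and (2.3) give $\langle F_{k-1},d\rangle\le-\sigma\alpha\|d\|^2$. Since $\|s\|\le\alpha\|d\|$, this contradicts (3.2).

*Case 3: $4h\le\min\{1,r\}$.* Here $B\le3/8$ and $hM\le\frac14+\frac3{32}<\frac12$. By (2.9), $L\alpha\|d\|\le\frac12\|F_{k-1}\|$. Hence

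$$\|F(z)\|\ge\|F_{k-1}\|-L\alpha\|d\|\ge L\alpha\|d\|.$$

Now (2.4) gives $L\|s\|\|d\|\le-\langle F_{k-1},d\rangle$, again contrary to (3.2).

*Case 4: $\xi\Lambda^2\le2$.* Since $c(1-c^2)<1/2$ on $[0,1]$, we have $U_k<h/2\le1/\Lambda$. This contradicts (3.1). $\square$

The next theorem needs neither a restriction on $L$ nor a uniform descent constant. The reason is that a short step makes the next CG term small.

**Theorem 3.2.** *Suppose that (Ai)-(Aii) hold, with arbitrary $L$. A run of Algorithm 1 that does not break down either stops at a solution or converges to one. Moreover,*

$$\sum_k\|F_k\|^2\le C\operatorname{dist}(x_0,\Gamma)^2,$$

*where $C$ depends only on $L,r,\xi,\rho,\sigma$.*

*Proof.* Let

$$\delta=\min\Big\{\frac1{2L},\ \frac{m}{2\Lambda^2(1+2h)}\Big\}.$$

Suppose that $F_k\neq0$ and $\|p_k\|\le\delta\|F_k\|$, and put $j=k+1$. Then $\|F_j\|\ge\|F_k\|/2$. By (2.4), (2.8) and (2.9), we have $q_j\le\Lambda\delta/m$ and $b_j\le1/(2\Lambda)$. Therefore

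$$-\langle F_j,d_j\rangle\ge\frac{\|F_j\|^2}{2\Lambda}.$$

If $\alpha_j<\xi$, rejection of $\alpha_j/\rho$ gives $-\langle F_j,d_j\rangle\le(L+\sigma)\rho^{-1}\alpha_j\|d_j\|^2$. Thus in all cases

$$\alpha_j\ge\bar\alpha:=\min\Big\{\xi,\ \frac{\rho}{2\Lambda(L+\sigma)M^2}\Big\}.$$

Since $\|F(z_j)\|\le(1+L\xi M)\|F_j\|$, inequality (2.4) yields

$$\|p_j\|\ge\delta'\|F_k\|,\qquad \delta'=\frac{\sigma\bar\alpha^2m^2}{2(1+L\xi M)}.$$

So for each $k$ with $F_k\ne0$, either $\|p_k\|>\delta\|F_k\|$ or $\|p_{k+1}\|\ge\delta'\|F_k\|$. By (2.5), $\sum_k\|p_k\|^2\le\operatorname{dist}(x_0,\Gamma)^2$. The stated bound follows with $C=\delta^{-2}+(\delta')^{-2}$.

An infinite run is bounded by (2.5) and has $F_k\to0$, so it has a cluster point in $\Gamma$. Applying (2.5) to that point proves convergence. $\square$

The proof uses $\beta_k$ only through (2.8) and (2.9), which remain true if $\beta_k$ is replaced by zero. Consequently, resetting $\beta_k=0$ whenever $\langle F_k,d_k\rangle\ge0$ gives a method that converges for every $L$.

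# 4 Sharpness of the Conditions

In this section $\Omega=\mathbb R^2$. We begin with the two constants in (1.2).

**Theorem 4.1.** *Let $L,r>0$ and $\gamma>\frac1{L+r}-\frac18$. There is $\xi_0$ with the following property. For all $\xi\ge\xi_0$, $0<\sigma<1/(2\xi)$ and $\rho\in(0,1)$, there is a strongly monotone, $L$-Lipschitz affine mapping on which Algorithm 1, started at $x_0=0$, gives*

$$\langle F_1,d_1\rangle>-\gamma\|F_1\|^2.$$

*In particular, if $L+r>8$, one may take $\gamma=0$, and the method breaks down.*

*Proof.* Choose $\ell\in(0,L)$ with $\frac1{\ell+r}-\frac18<\gamma$. Put

$$\delta=(\ell\xi)^{-1/2},\qquad a=\frac{2\ell+r}{3\ell+4r}\in\Big(0,\frac23\Big),$$

$$A=\ell\begin{pmatrix}\delta^2/2&(1+a)\delta\\-\delta/2&1\end{pmatrix},\qquad F(x)=Ax-(\ell\delta^2,0).$$

The symmetric part of $A$ has positive diagonal and determinant $\frac14\ell^2\delta^2\big(2-(a+\frac12)^2\big)>0$. Hence $F$ is strongly monotone and has a zero. As $\delta\to0$, we have $\|A\|\to\ell<L$.

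The first direction is $d_0=(1/\xi,0)$, and $F(1,0)=-\frac12\ell\delta\,(\delta,1)$. Thus

$$-\langle F(\xi d_0),d_0\rangle=\tfrac12\|d_0\|^2>\sigma\xi\|d_0\|^2,$$

so $z_0=(1,0)$. With $\zeta=\delta/(1+\delta^2)$, Step 4 gives

$$s_0=\zeta(\delta,1),\qquad F_1=\ell\zeta\Big(a\delta-\frac{\delta^3}2,\ 1-\frac{\delta^2}2\Big),$$

$$\nu_0=\zeta\Big(\big((1+a)\ell+r\big)\delta+\frac{\ell\delta^3}2,\ \ \ell+r-\frac{\ell\delta^2}2\Big).$$

Also $\|d_0\|=\ell\zeta\delta(1+\delta^2)$. None of these quantities depends on $\sigma$ or $\rho$. As $\delta\to0$,

$$\lambda_1\to\frac1{\ell+r},\qquad \omega_1\to1,\qquad\theta_1\to1,\qquad\frac{c_1}\delta\to a,\qquad \delta q_1\to\frac{\ell+r}{(2+a)\ell+r}.$$

By the choice of $a$, it follows that $U_1\to1/4$. Formula (2.7) now gives

$$\frac{\langle F_1,d_1\rangle}{\|F_1\|^2}\to\frac18-\frac1{\ell+r}>-\gamma.$$

Since $\delta\to0$ as $\xi\to\infty$, the theorem follows. $\square$

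**Remark (Riii)** The same example covers several modifications of the method. The limits are unchanged if $\theta_k$ is replaced by any continuous function of $c_k$ that equals $1$ at $c_k=0$. They are also unchanged if $\lambda_k$ is replaced by the other Barzilai-Borwein quotient $\langle\nu_{k-1},s_{k-1}\rangle/\|\nu_{k-1}\|^2$. If the coefficient $2$ in (2.2) is replaced by $K\ge2$, take $a=(2\ell+r)/((2K-1)\ell+2Kr)$. Then $U_1\to1/(2K)$, and the construction gives breakdown whenever $L+r>4K$.

We next let all four parameters be prescribed.

**Theorem 4.2.** *Suppose that*

$$\rho L\ge100,\qquad \rho L\ge80\sigma,\qquad \xi L\ge20\min\{1,r\},\qquad \xi L^2\ge2000.\tag{4.1}$$

*Then there are a coercive convex piecewise quadratic function on $\mathbb R^2$, with $L$-Lipschitz gradient $F$, and a point $x_0$ for which Algorithm 1 gives $\langle F_k,d_k\rangle>0$ at $k=1$ or $k=2$.*

*Proof.* We first choose numbers $\alpha,\ell,\mu$.

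- *Case I: $\xi L\ge20$.* Let $\alpha$ be the smallest trial step $\xi\rho^i$ that is at least $20/L$. Put $\ell=1/\alpha$ and $\mu=0$. Then $\ell>\rho L/20$.
- *Case II: $\xi L<20$.* Put $\alpha=\xi$, $\ell=L/20$ and $\mu=\xi\ell-r$. The third condition in (4.1) forces $r<1$ and $\mu\ge0$.

In both cases,

$$\max\{5,4\sigma\}<\ell\le\frac L{20},\qquad \alpha\ell\le1,\qquad\alpha\ell^2\ge5,\qquad0\le\mu<1.\tag{4.2}$$

*The mapping.* Let $g=2\sigma(2-\rho)$, so that $2\sigma<g<\min\{2\sigma/\rho,\ell\}$. Define

$$\varphi(u)=-2\ell-\mu(-2-u)_++2(\ell-g)(u+1)_+,$$

$$F(u,v)=\varphi(u)\,(1,0)+g\,(u-v+1)_+\,(1,-1)+3\ell\,(u+2v)_+\,(1,2).$$

The function $\varphi$ is nondecreasing, and a primitive $\Phi$ of it is coercive. The mapping $F$ is the gradient of the convex function

$$\Phi(u)+\tfrac g2(u-v+1)_+^2+\tfrac{3\ell}2(u+2v)_+^2.$$

On a sublevel set, the first term bounds $u$, and the other two then bound $v$. So this function is coercive and $F$ has a zero. The Lipschitz constant of $F$ is at most $2\ell+2g+15\ell<L$. We shall use the values

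$$F(-2,0)=(-2\ell,0),\qquad F(0,0)=-g(1,1),\qquad F(-1,1)=\ell(1,6).$$

*The initial point.* We arrange that

$$x_j=(-2,0),\qquad d_j=(2/\alpha,0)\tag{4.3}$$

for some $j\in\{0,1\}$. In Case I, take $x_0=(-2,0)$ and $j=0$.

In Case II, (4.2) gives $\xi\mu<1/5$ and $\sigma\xi<1/4$. Take $x_0=(-2-\zeta,0)$ with $\zeta=2\xi\ell/(1-\xi\mu)$. Then $d_0=(\zeta/\xi,0)$, so the first trial point is $(-2,0)$. It is accepted because $\sigma\zeta<2\ell$. Its residual is parallel to $d_0$, so $x_1=(-2,0)$ and $\theta_1=\beta_1=0$. Since $\lambda_1=1/(\mu+r)=1/(\xi\ell)$, we obtain (4.3) with $j=1$.

*The breakdown.* At iteration $j$, the step $\alpha$ leads to $(0,0)$. The two sides of (2.3) are $2g/\alpha$ and $4\sigma/\alpha$, so the step is accepted. For the step $\alpha/\rho$, the left side is at most $2g/\alpha$ and the right side is $4\sigma/(\rho\alpha)$, so (2.3) fails. Hence $z_j=(0,0)$ and $x_{j+1}=(-1,1)$.

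Put $k=j+1$. We have $s_j=(1,1)$, $F_k=\ell(1,6)$ and $\nu_j=(3\ell+r,6\ell+r)$. The direction of $\nu_j$ lies between $(1,1)$ and $(1,2)$. Therefore

$$\lambda_k<\frac2{9\ell},\qquad \theta_kc_k=\frac{36}{37^{3/2}},\qquad\omega_k\ge\frac7{\sqrt{74}}>0.81,\qquad q_k=\frac{\|\nu_j\|}{2/\alpha+3\ell+r}.$$

From $\sqrt2(3\ell+r)\le\|\nu_j\|\le\sqrt2(5\ell+r)$ and $\alpha\ell\le1$, we get $\frac35\sqrt2\,\alpha\ell\le q_k\le\sqrt2$. Thus $0.135\,\alpha\ell\le U_k\le0.227$, and

$$U_k(\omega_k-2U_k)\ge0.048\,\alpha\ell\ge\frac{0.24}\ell>\lambda_k.\tag{4.4}$$

By (2.7), $\langle F_k,d_k\rangle>0$. $\square$

**Corollary 4.3.** *If $\kappa\le1$, Algorithm 1 stops at or converges to a solution for every problem satisfying (Ai)-(Aii) and every $x_0\in\Omega$. If $r\le L$ and $\kappa\ge4000/\rho$, it breaks down for some such problem and initial point in the plane.*

*Proof.* The first assertion combines Theorems 3.1 and 3.2. If $r\le L$, then (1.3) gives

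$$L\ge4\kappa,\qquad L\ge\kappa\sigma,\qquad \xi L\ge\tfrac18\kappa\min\{1,r\},\qquad \xi L^2\ge\tfrac12\kappa.$$

For $\kappa\ge4000/\rho$, these imply (4.1). $\square$

**Remark (Riv)** Using $s_{k-1}=\alpha_{k-1}d_{k-1}$ in Step 2 does not prevent breakdown. Suppose that $r\le5$ and that (4.1) holds with $300$ and $6000$ in place of $100$ and $2000$. Then $r<\ell$ and $\alpha\ell^2\ge15$. The iterates above are unchanged, but now $\nu_j=(3\ell+2r,6\ell)$ and $\lambda_k<2/(3\ell)$. The bounds on $\omega_k$ and $q_k$ still hold, so the left side of (4.4) is at least $0.72/\ell>\lambda_k$.

# 5 Numerical Example

The experiments in [3] use

$$\sigma=10^{-4},\qquad\rho=0.55,\qquad\xi=1,\qquad r=0.01.\tag{5.1}$$

For these values we locate the threshold in $L$ to within $0.01$.

**Theorem 5.1.** *Let the parameters be (5.1). If (Ai)-(Aii) hold with $L\le7.99$, Algorithm 1 stops at or converges to a solution. On the other hand, there are a convex function on $\Omega=\mathbb R^2$, with a minimizer and an $8$-Lipschitz gradient $F$, and a point $x_0$ such that*

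$$\langle F_2,d_2\rangle>10^{-4}\|F_2\|^2>0.$$

*Proof.* The first assertion follows from Corollary 4.3. For the second, let $a=-(328.452,\ 906.63)$ and define

$$\psi(w)=\max\{0,\ \ 5000w_2+100,\ \ \langle a,w\rangle-10^6\},\qquad w\in\mathbb R^2,$$

$$T(x)=\operatorname*{argmin}_w\Big\{\psi(w)+\tfrac12\|w-x\|^2\Big\},\qquad F=8T.$$

The proximal mapping $T$ of a finite convex function $\psi$ is nonexpansive and is the gradient of a convex function [10]. Moreover, $T(x)=w$ if and only if $x-w\in\partial\psi(w)$. This criterion gives the values in Table 1, whose last row verifies (Aii).

Table 1: Exact values of $T$

| $x$ | $T(x)$ | Active pieces of $\psi$ |
|---|---|---|
| $x_0:=(-1320.452,\,-3636.63)$ | $(-992,\,-2730)$ | third |
| $(-0.1,\,-3)$ | $(-0.1,\,-3)$ | first |
| $(u,v)$ with $u\ge-2000$, $0\le v\le4000$ | $(u,\,-0.02)$ | first and second |
| $(0,\,5000)$ | $(0,0)$ | second |

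*Iteration 0.* Here $d_0=8(992,2730)$. The step $\rho^2$ gives the point $(1080.188,\,2969.97)$, at which $\langle F,d_0\rangle>0$, so it is rejected. The step $\rho^3$ gives $(-0.1,-3)$. There the left side of (2.3) exceeds $5\cdot10^5$ and the right side is below $10^4$. Hence $z_0=(-0.1,-3)$.

Since $8\rho^3=1.331$ and $(992,2730)=92(1,30)+30(30,-1)$, Step 4 gives exactly

$$s_0=122.452\,(1,30),\qquad x_1=(-1198,\ 36.93).$$

*Iteration 1.* Substitution in Step 2, carried out in the Appendix, gives

$$0.55\,d_1=(1198-\zeta,\ \Delta),\qquad2.02\le\zeta\le2.04,\qquad846.5\le\Delta\le846.6.\tag{5.2}$$

The trial points for the steps $1$ and $0.55$ are covered by the third row of Table 1. The former has first coordinate above $976$, so $\langle F,d_1\rangle>0$ there and the step is rejected. For the latter, the left side of (2.3) exceeds $34000$ and the right side is below $400$. Hence $\alpha_1=0.55$ and $F(z_1)=-8\zeta(1,\eta)$, where $\eta=0.02/\zeta\in[0.0098,\,0.00991]$. Step 4 gives

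$$s_1=S(1,\eta),\qquad S=\frac{1198-\zeta+\eta\Delta}{1+\eta^2}\in[1204,\ 1204.4].$$

*Iteration 2.* The third row of Table 1 also covers $x_2$, so

$$F_2=8(S-1198,\,-0.02),\qquad\nu_1=S(8.01,\ 0.01\eta).\tag{5.3}$$

Therefore $1/\lambda_2=8/(1+\eta^2)+0.01>8.0092$, and $\lambda_2<0.12486$. The Appendix deduces from (5.2) and (5.3) that

$$c_2>0,\qquad\omega_2>0.99999,\qquad0.25\le U_2\le0.252.\tag{5.4}$$

It follows that

$$U_2(\omega_2-2U_2)=\tfrac18-2\big(U_2-\tfrac14\big)^2-U_2(1-\omega_2)>0.12498.$$

Formula (2.7) completes the proof. $\square$

**Remark (Rv)** In all three constructions, the line search decisions and the final inequality are strict. By continuity, breakdown persists on an open set of initial points. Replacing $F$ by $tF((x-\bar x)/t)$, with $t>0$, preserves $L$, maps the iterates to $\bar x+tx_k$, and multiplies the residuals by $t$. So no fixed stopping tolerance prevents the failure. A suitable $\bar x$ places the iterates and a solution inside the nonnegative orthant, and appending zero components to $F$ raises the dimension. The examples therefore also exist for $\Omega=\mathbb R^n_+$ and every $n\ge2$.

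# 6 Conclusions

We showed that the restriction on the Lipschitz constant in the analysis of PHS reflects an actual limitation of the method. Lemma 3.1 and Theorem 3.3 of [3] do not hold without such a restriction. The condition $L+r<8$ can be weakened to $L+r\le8$, and no larger constant works for all line search parameters.

For $r\le L$, the four conditions in (1.3) account for all valid parameter choices up to the factor $4000/\rho$, which we have not optimized. For the published parameters, only the interval $7.99<L<8$ is left undecided. Resetting the CG parameter when descent fails removes the restriction.

## 6.1 Appendix

**Verification of (5.2).** We have $F_1=-8(1198,\ 0.02)$ and $\nu_0=8(-205.846935,\ 2734.57195)$. Hence

$$\begin{aligned}
\|d_0\|^2/64&=8436964, & \langle\nu_0,d_0\rangle/64&=7261181.26398,\\
\|F_1\|^2/64&=1435204.0004, & \langle F_1,d_0\rangle/64&=-1188470.6,\\
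\|\nu_0\|^2/64&=7520256.710\ldots, & \langle F_1,\nu_0\rangle/64&=246549.936691,
\end{aligned}$$

and $\lambda_1=110329.252/654650.49252$. With an error below $10^{-7}$ in each number,

$$\lambda_1=0.1685315,\qquad\theta_1=0.8833521,\qquad\beta_1=0.0704744.$$

Thus

$$0.55\,d_1=4.4\big[\lambda_1(1198,\,0.02)+\beta_1(992,\,2730)\big]=(1195.970,\ 846.553),$$

with an error below $0.002$ in each coordinate.

**Verification of (5.4).** By (5.2) and (5.3), the polar angles of $d_1$, $F_2$ and $\nu_1$, in radians, lie respectively in

$$[0.6159,\ 0.6161],\qquad[-0.0034,\ -0.0031],\qquad[0,\ 0.00002].$$

Hence $\omega_2\ge\cos(0.0035)>0.99999$ and $c_2\in[0.8141,\,0.8145]$. The latter gives $\theta_2c_2\in[0.274,\,0.275]$.

Also $\|d_1\|\in[2663,2665]$ and $\|\nu_1\|\in[9644,9648]$, so

$$\frac1{q_2}=\frac{\|d_1\|}{\|\nu_1\|}+\frac{\langle\nu_1,d_1\rangle}{\|\nu_1\|\|d_1\|}\in[1.092,\ 1.093].$$

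Therefore $0.25<0.274/1.093\le U_2\le0.275/1.092<0.252$.

# References

[1] M. Abdullahi, A. B. Abubakar, Y. Feng, and J. Liu. Comment on: "A derivative-free iterative method for nonlinear monotone equations with convex constraints". *Numerical Algorithms*, 2023.

[2] K. Amini, P. Faramarzi, and N. Pirfalah. A modified Hestenes–Stiefel conjugate gradient method with an optimal property. *Optimization Methods and Software*, 34(4):770–782, 2019.

[3] A. M. Awwal, P. Kumam, A. B. Abubakar, and A. Wakili. A projection Hestenes-Stiefel-like method for monotone nonlinear equations with convex constraints. *Thai Journal of Mathematics*, Special Issue: Annual Meeting in Mathematics 2018, 181–199.

[4] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8(1):141–148, 1988.

[5] M. L. N. Gonçalves and T. C. Menezes. A framework for convex-constrained monotone nonlinear equations and its special cases. Preprint, Optimization Online, 2021.

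[6] W. W. Hager and H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM Journal on Optimization*, 16(1):170–192, 2005.

[7] K. Hamiss, M. M. Alshahrani, and M. N. Syed. Two generalized derivative-free methods to solve large scale nonlinear equations with convex constraints. arXiv:2511.10928, 2025.

[8] J. Jin, H. Wang, and K. Deng. Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924, 2024.

[9] J. K. Liu and S. J. Li. A projection method for convex constrained monotone nonlinear equations with applications. *Computers & Mathematics with Applications*, 70(10):2442–2453, 2015.

[10] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[11] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Springer, 1998.

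[12] Y. Xiao and H. Zhu. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. *Journal of Mathematical Analysis and Applications*, 405(1):310–319, 2013.

[13] Z. Yu, J. Lin, J. Sun, Y. Xiao, L. Liu, and Z. Li. Spectral gradient projection method for monotone nonlinear equations with convex constraints. *Applied Numerical Mathematics*, 59(10):2416–2423, 2009.

[14] L. Zhang and W. Zhou. Spectral gradient projection method for solving nonlinear monotone equations. *Journal of Computational and Applied Mathematics*, 196(2):478–484, 2006.
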